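# Limit Points of the Augmented Lagrangian Method for the Obstacle Bratu Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global theory of safeguarded augmented Lagrangian methods in Banach spaces describes strong or weak limit points of the iterates. For the obstacle Bratu problem, the subproblems are unbounded below, and the iterates can diverge in $H_0^1$ while converging in $L^2$. We determine all such limits: they are exactly the feasible points which are stationary with respect to downward variations. Each of them has an explicit cost, namely the least possible limit of the augmented Lagrangian values divided by $\log^2\rho_k$, where $\rho_k$ is the penalty parameter. This cost vanishes precisely at KKT points. For compactness in $H_0^1$, the sharp threshold is $16\pi\log\rho_k$. Limits which violate the KKT conditions can occur even if all iterates are exactly stationary and the objective is strongly convex on the feasible set.

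**Keywords.** Augmented Lagrangian method, Moreau–Yosida regularization, obstacle Bratu problem, global convergence, Moser–Trudinger inequality, homogenization.

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded domain, let $X:=H_0^1(\Omega)$, let $\psi\in X$ be Lipschitz continuous, and let $\alpha>0$. This paper concerns the obstacle Bratu problem
$$
\min_{u\in X}\ f(u):=\int_\Omega|\nabla u|^2-\alpha\int_\Omega e^{-u}\quad\text{s.t.}\quad g(u):=\psi-u\le0. \tag{$P$}
$$

Kanzow, Steck and Wachsmuth [15] carried the safeguarded augmented Lagrangian method of [3] over to Banach spaces and used $(P)$ as a nonconvex test case. Their theory shows that strong limit points in $X$ are KKT points. Later work treats weak limit points, weaker constraint qualifications, and local convergence [4, 5, 14]. These global results require a subsequence which is bounded in $X$.

For $(P)$, such a subsequence cannot be taken for granted. A quadratic penalty does not control $e^{-u}$, so every subproblem is unbounded below, and one has to work with stationary points. We therefore ask: *what can the method converge to if the iterates are observed in $L^2(\Omega)$, the space in which the constraint is augmented?*

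We answer this question under the inexactness assumption of [15]. Let $\rho_k$ denote the penalty parameter and $L_k$ the value of the augmented Lagrangian at the $k$-th iterate.

- The possible limits are exactly the feasible points $\bar u$ with $\langle f'(\bar u),u-\bar u\rangle\ge0$ for all $\psi\le u\le\bar u$. We call them *adhesive*. The obstacle itself is always one of them (Theorems 4.2 and 6.3).
- Each adhesive point has an explicit cost $\mathcal C(\bar u)\in[0,\infty]$, which is zero exactly at KKT points. If $\rho_k\to\infty$, convergence to $\bar u$ forces $\liminf L_k/\log^2\rho_k\ge2\mathcal C(\bar u)$, and equality is attained (Theorems 5.3 and 6.3).
- If $\rho_k\to\infty$ and $\limsup L_k/\log\rho_k<16\pi$, the iterates are relatively compact in $X$. Both the constant $16\pi$ and the order $\log^2\rho_k$ are sharp even for exactly stationary iterates (Theorems 5.3 and 7.1).

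The reason is that the iterates can develop thin spikes which pierce the obstacle and pin the membrane to it. Each spike adds about $16\pi\log\rho$ to the augmented Lagrangian. The spikes are invisible in $L^2$, but a number of order $\log\rho$ changes the limit equation.

Both ingredients of this mechanism are known elsewhere. The spikes are Liouville bubbles, see [6] for the compactness theory, [16] for Palais–Smale sequences, and [11, 12] for constructions with a fixed number of bubbles, whose matching idea we use. Their collective effect is the "strange term" of Cioranescu and Murat [9], see also [10]. Adhesive points are an analogue of the subsolutions which describe the attainable states in relaxed shape optimization [8]. In those works the holes are data or design variables, whereas here the penalty method creates them. Mountain pass points of penalized obstacle problems were used in [13] to solve variational inequalities. We are not aware of earlier work on their convergence to non-solutions.

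Section 2 introduces adhesive points and some analytic tools, and Section 3 recalls the algorithm. Section 4 shows that all limit points are adhesive, and Section 5 gives conditions under which they are KKT points. Section 6 constructs iterates with a prescribed limit. Exactly stationary iterates are treated in Section 7, and Section 8 collects some closing comments.

**Notation:** We use $(y,y')_X:=\int\nabla y\cdot\nabla y'$, write $\|\cdot\|_p$ for the $L^p$-norm, and extend elements of $X$ by zero. Moreover, $y_\pm:=\max\{\pm y,0\}$, and $1_A$ is the indicator function of $A$. The letters $c,C$ denote positive constants which do not depend on $k$ or $\rho$.

## 2 Preliminaries and Assumptions

The assumptions stated before $(P)$ hold throughout. By [15, Lem. 7.1], $f$ is weakly lower semicontinuous and continuously differentiable, with $f'(u)=-2\Delta u+\alpha e^{-u}$. A feasible point $\bar u$ is a KKT point if and only if $f'(\bar u)\ge0$ and $\langle f'(\bar u),\bar u-\psi\rangle=0$.

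**Definition 2.1.** Let $\bar u\in X$ be feasible and $\bar z:=\bar u-\psi$. We call $\bar u$ *adhesive* if $\langle f'(\bar u),y\rangle\le0$ for all $y\in X$ with $0\le y\le\bar z$. Its *cost* is
$$
\mathcal C(\bar u):=\sup\{-\langle f'(\bar u),y\rangle : y\in X,\ y\ge0,\ y\bar z\le1\}\in[0,\infty].
$$

Formally, $\bar u$ is adhesive if $f'(\bar u)\le 0$ off the contact set, and $\mathcal C(\bar u)=\int f'(\bar u)_-/\bar z$. We only use the definition above.

**Lemma 2.2.** *A feasible point is a KKT point if and only if it is adhesive and has cost zero.*

*Proof.* At a KKT point, $f'(\bar u)\ge0$ gives $\mathcal C(\bar u)=0$, and $\langle f'(\bar u),y\rangle\le\langle f'(\bar u),\bar z\rangle=0$ for $y\le\bar z$.

Conversely, let $0\le y\in X$ and $y_n:=\min\{y,(n-\bar z)_+\}$. Then $y_n\bar z\le n^2$, so $\mathcal C(\bar u)=0$ yields $\langle f'(\bar u),y_n\rangle\ge0$. Since $y_n\rightharpoonup y$, we get $f'(\bar u)\ge0$. Adhesiveness with $y=\bar z$ gives complementarity. ∎

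For an example, let $m>0$ and let $u_m=\psi+z_m$ minimize $f(u)+\frac m2\|u-\psi\|_2^2$ on the feasible set. Then $\langle f'(u_m)+mz_m,y\rangle\ge0$ for all $y\ge-z_m$. Hence $u_m$ is adhesive, and
$$
\mathcal C(u_m)\le m|\Omega|,\qquad\langle f'(u_m),z_m\rangle=-m\|z_m\|_2^2. \tag{2.1}
$$
Thus, unless $\psi$ is a KKT point, there are adhesive points of arbitrarily small positive cost.

We will use three classical inequalities.

- **Moser [17].** If $G\subset\mathbb R^2$ is open and bounded, $y\in H_0^1(G)$ and $\|\nabla y\|_2\le1$, then $\int_Ge^{4\pi y^2}\le C|G|$.
- **Ruf [19].** If $y\in H^1(\mathbb R^2)$ and $\|\nabla y\|_2^2+\|y\|_2^2\le1$, then $\int(e^{4\pi y^2}-1)\le C$.
- **Brezis–Merle [6, Thm. 1].** If $B$ is a disc, $0\neq h\in L^2(B)$, and $y\in H_0^1(B)$ solves $-\Delta y=h$, then $\int_B\exp(2\pi|y|/\|h\|_1)\le C|B|$.

By the first one and Vitali's theorem, $u_n\rightharpoonup u$ in $X$ implies $e^{-u_n}\to e^{-u}$ in every $L^p(\Omega)$, $p<\infty$.

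For $\rho>0$, define
$$
E_\rho(y;A):=\int_A\Big(|\nabla y|^2+\frac\rho2y^2\Big),\qquad E_\rho(y):=E_\rho(y;\mathbb R^2).
$$
For Lipschitz functions $0\le\chi\le1$, the product rule gives
$$
E_\rho(\chi y;A)\le\big(1+\sqrt{2/\rho}\,\|\nabla\chi\|_\infty\big)^2E_\rho(y;A\cap\{\chi>0\}). \tag{2.2}
$$

**Lemma 2.3.** *There is an absolute constant $C_0$ such that, for $t\ge1$ and $y\in H^1(\mathbb R^2)$ with $E_\rho(y)\le\mathcal E$,*
$$
\int_{\{y>1\}}e^{ty}\le\frac{C_0}\rho\exp\Big(\frac{t^2\mathcal E}{16\pi}\Big).
$$

*Proof.* After rescaling, Ruf's inequality reads $\int(e^{4\pi y^2/\mathcal E}-1)\le C/\rho$. Since $ty\le4\pi y^2/\mathcal E+t^2\mathcal E/(16\pi)$, this settles the integral over $\{y\ge\sqrt{\mathcal E}\}$. The set $\{1<y<\sqrt{\mathcal E}\}$ has measure at most $2\mathcal E/\rho$. It contributes at most $2s^2e^s/\rho$ with $s:=t\sqrt{\mathcal E}$, and $s^2e^s\le Ce^{s^2/(16\pi)}$. ∎

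The last lemma of this section is a variant of an argument from [6].

**Lemma 2.4.** *Let $G\subset\mathbb R^2$ be open and bounded, $U_k\in H^1(G)$, $U_k\to U$ in $L^1(G)$, and $m_k:=a_ke^{-U_k}$ with numbers $0\le a_k\to a<\infty$. Suppose that $-2\Delta U_k+m_k\ge R_k$, where $R_k\to0$ in $H^{-1}(G)$. If $(m_k)$ converges in distributions to a measure $m$ without atoms, then $m=ae^{-U}$.*

*Proof.* Each point of $G$ is the center of a disc $B\Subset G$ with $m(\bar B)<1$, so that $\int_Bm_k\le1$ for large $k$. Define $A_k,H_k\in H_0^1(B)$ by $-2\Delta A_k=m_k$ and $2\Delta H_k=R_k$. By the inequalities of Brezis–Merle and Moser, $e^{4|A_k|}$ and $e^{4|H_k|}$ are bounded in $L^1(B)$.

The functions $-U_k-A_k-H_k$ are subharmonic and bounded in $L^1(B)$. They are therefore uniformly bounded above on the concentric disc $B'$ of half the radius. Hence $(e^{-U_k})$ is bounded in $L^2(B')$, and it converges to $e^{-U}$ in $L^1(B')$ by Vitali's theorem. ∎

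## 3 The Augmented Lagrangian Method

The augmented Lagrangian of $(P)$ is
$$
L_\rho(u,w):=f(u)+\frac\rho2\Big\|\Big(g(u)+\frac w\rho\Big)_+\Big\|_2^2 .
$$
The following is [15, Alg. 3.1], with the iterates renumbered by one and without a stopping test.

**Algorithm 3.1.**

- (S.0) Fix $\rho_0>0$, $0\le w^{\max}\in L^2(\Omega)$, $\gamma>1$, $\tau\in(0,1)$, and put $k:=0$.
- (S.1) Select $0\le w^k\le w^{\max}$ and an approximate stationary point $u^k\in X$ of $L_{\rho_k}(\cdot,w^k)$.
- (S.2) Put $\lambda^k:=(w^k+\rho_kg(u^k))_+$ and $V_k:=\|\min\{-g(u^k),w^k/\rho_k\}\|_2$.
- (S.3) Put $\rho_{k+1}:=\rho_k$ if $k=0$ or $V_k\le\tau V_{k-1}$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise. Increase $k$ and return to (S.1).

The usual choice is $w^{k+1}=\min\{\lambda^k,w^{\max}\}$, while $w^k=0$ gives the Moreau–Yosida scheme. Approximate stationarity is understood as in [15, Asm. 6.1].

**Assumption 3.2.** The residuals $R^k:=L'_{\rho_k}(u^k,w^k)=f'(u^k)-\lambda^k$ tend to zero in $X^*$.

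A *run* is an infinite sequence generated by Algorithm 3.1 under Assumption 3.2. We split its iterates as
$$
u^k=\psi+z^k-v^k,\qquad z^k:=(u^k-\psi)_+,\qquad v^k:=(\psi-u^k)_+,
$$
and write $L_k:=L_{\rho_k}(u^k,w^k)$. If $(\rho_k)$ is bounded, then the test in (S.3) eventually always succeeds, so that
$$
\|v^k\|_2\le V_k\to0. \tag{3.1}
$$
If $\rho_k\to\infty$, the proofs in Sections 4 and 5 make no use of (S.3). They apply to any sequence $(u^k,w^k,\rho_k)$ with $0\le w^k\le w^{\max}$ which satisfies Assumption 3.2, and in particular to subsequences of runs.

## 4 Properties of Limit Points

Although $(u^k)$ may be unbounded, its feasible part never is.

**Lemma 4.1.** *For every run, $(z^k)$ is bounded in $X$. If $z^k\rightharpoonup\bar z$ along a subsequence, then $\bar u:=\psi+\bar z$ is adhesive, and $(z^k-\bar z)_+\to0$ in $X$ along this subsequence.*

*Proof.* We have $0\le\lambda^kz^k\le w^k\min\{z^k,w^k/\rho_k\}$. Hence $\int\lambda^kz^k\to0$, either because $\rho_k\to\infty$ or by (3.1). If $0\le y\le z^k$, then $y$ and $\nabla y$ vanish a.e. on $\{v^k>0\}$. Therefore,
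$$
\langle f'(\psi+z^k),y\rangle=\langle f'(u^k),y\rangle\le\int\lambda^kz^k+\|R^k\|_{X^*}\|y\|_X. \tag{4.1}
$$
The choice $y=z^k$ gives $2\|z^k\|_X^2-2\|\psi\|_X\|z^k\|_X\le o(1)(1+\|z^k\|_X)$, which proves boundedness.

Now let $z^k\rightharpoonup\bar z$. For every bounded sequence $(y^k)\subset X$ with $0\le y^k\le z^k$, inequality (4.1) becomes
$$
\langle f'(\bar u),y^k\rangle+2(z^k-\bar z,y^k)_X\le o(1). \tag{4.2}
$$
Taking $y^k=(z^k-\bar z)_+\rightharpoonup0$ shows that this sequence converges strongly. Next, let $0\le y\le\bar z$, put $d^k:=(y-z^k)_+\rightharpoonup0$, and take $y^k:=y-d^k=\min\{y,z^k\}$. Then
$$
(z^k-\bar z,y^k)_X=(z^k-\bar z,y)_X+\|d^k\|_X^2+(\bar z-y,d^k)_X\ge o(1),
$$
and (4.2) yields $\langle f'(\bar u),y\rangle\le0$. ∎

**Theorem 4.2.** *For every run, the following statements hold.*

*(a) Every limit point of $(u^k)$ in $L^1(\Omega)$ belongs to $X$, is feasible, and is adhesive.*

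*(b) If $(\rho_k)$ is bounded, then $(u^k)$ is relatively compact in $L^2(\Omega)$ and all its limit points are KKT points.*

*Proof.* (a): Let $u^k\to\bar u$ in $L^1(\Omega)$ along a subsequence. By Lemma 4.1, it suffices to show $\bar u\ge\psi$. In view of (3.1), we may assume that $\varepsilon_k:=\rho_k^{-1/2}\to0$.

Suppose that $c\le\psi-\bar u\le C$ on a compact set $A\subset\Omega$ of positive measure, and let $B$ be the unit disc. Continuity of translations in $L^1$ gives
$$
\int_A\int_B|u^k(x+\varepsilon_k\xi)-\bar u(x)|\,d\xi\,dx\to0.
$$
Along a further subsequence, we thus find $x_k\in A$ and constants $U\in\mathbb R$, $b>0$ such that $U_k:=u^k(x_k+\varepsilon_k\,\cdot)\to U$ in $L^1(B)$ and $\psi(x_k)\to U+b$. It follows that
$$
\Lambda_k:=\varepsilon_k^2\lambda^k(x_k+\varepsilon_k\,\cdot)\to b\quad\text{in }L^1(B).
$$
By the scale invariance of the Dirichlet integral, $-2\Delta U_k+\alpha\varepsilon_k^2e^{-U_k}-\Lambda_k\to0$ in $H^{-1}(B)$. Hence $\alpha\varepsilon_k^2e^{-U_k}\to b$ in distributions. Lemma 2.4 with $a=0$ gives $b=0$, a contradiction.

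(b): Compactness follows from Lemma 4.1 and (3.1). Since $0\le\lambda^k\le w^{\max}+\rho_kv^k$, we may assume that $u^k\to\bar u$ and $\lambda^k\rightharpoonup\bar\lambda\ge0$ in $L^2(\Omega)$. Then $\alpha e^{-u^k}\to\bar\lambda+2\Delta\bar u$ in distributions. This limit is a nonnegative measure in $X^*$, so it has no atoms. Lemma 2.4 gives $f'(\bar u)=\bar\lambda\ge0$, and we conclude by (a) and Lemma 2.2. ∎

## 5 Convergence to KKT Points

In this section, we assume that $\rho_k\to\infty$ and write $E_k:=E_{\rho_k}(v^k)$. In the proofs we drop the index $k$ and abbreviate $E_\rho(\cdot)$ by $E(\cdot)$. We first show that $L_k$ essentially equals $E_k$.

**Lemma 5.1.** *Uniformly for Lipschitz functions $0\le\chi\le1$ with $|\nabla\chi|\le\sqrt{\rho_k}$, we have*
$$
2E_{\rho_k}(\chi v^k)=\alpha\int_{\{v^k>1\}}e^{-u^k}\chi^2v^k+2\int(v^k)^2|\nabla\chi|^2+o(1)E_{\rho_k}(\chi v^k)^{1/2}. \tag{5.1}
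$$
*Moreover, for large $k$,*
$$
|L_k-E_k|\le\frac{5E_k}{\log\rho_k}+o(1)E_k^{1/2}+C. \tag{5.2}
$$

*Proof.* Approximating $\psi$ in $X$ by test functions, we see that, uniformly in $\varphi\in X$,
$$
|(\psi,\varphi)_X|+|\langle R,\varphi\rangle|+\int(1+w)|\varphi|\le o(1)E(\varphi)^{1/2}. \tag{5.3}
$$
Test $R=f'(u)-\lambda$ with $\chi^2v$. On $\{v>0\}$ we have $u=\psi-v$ and $\lambda=w+\rho v$. Since $(v,\chi^2v)_X=\|\chi v\|_X^2-\int v^2|\nabla\chi|^2$, we obtain (5.1) from (5.3) and (2.2).

The penalty term equals $\|\lambda\|_2^2/(2\rho)$, and $\rho v\le\lambda\le w+\rho v$. Thus Lemma 4.1 and (5.3) give
$$
L=E(v)-\alpha\int_{\{v>1\}}e^{-u}+o(1)E(v)^{1/2}+O(1).
$$
Split the integral at the level $v=\frac12\log\rho$. By (5.1) with $\chi=1$,
$$
\alpha\int_{\{v>1\}}e^{-u}\le C\sqrt\rho\,\|v\|_2^2+\frac{4E(v)+o(1)E(v)^{1/2}}{\log\rho}.
$$
This proves (5.2). ∎

We now confine the constraint violation to a few small discs. The selection of "bad discs" is borrowed from Ginzburg–Landau theory [2].

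**Lemma 5.2.** *Let $E_k=O(\log^2\rho_k)$ and $\theta\in(0,\frac12)$. For large $k$, there is a union $K_k$ of at most $E_k/(16\pi(1-\theta)\log\rho_k)$ closed discs of radius $5\rho_k^{\theta-1/2}$ such that*
$$
E_{\rho_k}(v^k;\Omega\setminus K_k)\to0\quad\text{and}\quad\int_{\Omega\setminus K_k}(e^{v^k}-1)\to0.
$$

*Proof.* Put $s:=\rho^{\theta-1/2}$. Call $x\in\mathbb R^2$ *bad* if $E(v;B(x,2s))\ge16\pi(1-\theta)\log\rho$, and *good* otherwise. Choose a maximal family of bad points $x_j$ for which the discs $B(x_j,2s)$ are disjoint, and let $K:=\bigcup_j\bar B(x_j,5s)$. The number of discs obeys the stated bound. By maximality, all bad points lie in $\bigcup_jB(x_j,4s)$. Hence there is a cutoff function $\chi$ with $|\nabla\chi|\le1/s$ which vanishes at all bad points and equals one outside $K$.

Fix $t>1$ with $t^2(1-\theta)<1$. For a good point $x$, apply (2.2) and Lemma 2.3 to a cutoff of $v$ between $B(x,s)$ and $B(x,2s)$. For large $\rho$, this gives
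$$
\int_{B(x,s)\cap\{v>1\}}e^{tv}\le C_0.
$$
Tile the plane with squares $Q$ of side $\rho^{-1/2}$. If $\chi\not\equiv0$ on $Q$, then $Q\subset B(x,s)$ for a good point $x$. With $t':=t/(t-1)$, Hölder's inequality and the rescaled Sobolev inequality yield
$$
\int_{Q\cap\{v>1\}}e^v(\chi v)^2\le C\|\chi v\|_{L^{2t'}(Q)}^2\le C\rho^{-1/t'}E(\chi v;Q).
$$
Summation gives $\int_{\{v>1\}}e^v(\chi v)^2\le o(1)E(\chi v)$. Inserting this into (5.1), we obtain
$$
(2-o(1))E(\chi v)\le4\rho^{-2\theta}E(v)+o(1)E(\chi v)^{1/2}.
$$
Thus $E(\chi v)\to0$. Finally, $\int_{\Omega\setminus K}(e^v-1)\le C\int\chi v+\int_{\{v>1\}}e^v(\chi v)^2\to0$. ∎

**Theorem 5.3.** *Consider a run with $\rho_k\to\infty$.*

*(a) If $u^k\to\bar u$ in $L^1(\Omega)$ along a subsequence, then, along this subsequence,*
$$
\liminf\frac{L_k}{\log^2\rho_k}\ge2\,\mathcal C(\bar u).
$$

*(b) If $L_k\le o(\log^2\rho_k)$, then $(u^k)$ is relatively compact in $L^2(\Omega)$ and all its limit points are KKT points.*

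*(c) If $\limsup L_k/\log\rho_k<16\pi$, then $(u^k,\lambda^k)$ is relatively compact in $X\times X^*$ and all its limit points are KKT pairs.*

*Proof.* (a): We may assume that $L_k/\log^2\rho_k$ has a limit $\Lambda<\infty$. By (5.2), $E_k/\log^2\rho_k\to\Lambda$. We also have $z^k\rightharpoonup\bar z:=\bar u-\psi$. Fix $\theta$, and let $K=\bigcup_{j=1}^N\bar B(x_j,5s)$ be the set from Lemma 5.2.

Put $M:=\log\rho$. Let $p$ minimize $\int(|\nabla p|^2+M^2p^2)$ among all $p\in H^1(\mathbb R^2)$ with $p\ge1$ on $K$, and let $\kappa$ be the minimal value. Then $0\le p\le1$. Comparison with the maximum of the functions
$$
\min\Big\{1,\frac{\big(\log(1/(M|x-x_j|))\big)_+}{\log(1/(5Ms))}\Big\},\qquad j=1,\dots,N,
$$
shows that
$$
\kappa\le\frac{(2\pi+o(1))N}{(\frac12-\theta)\log\rho}\le\frac{\Lambda+o(1)}{4(1-\theta)(1-2\theta)}. \tag{5.4}
$$
In particular, $p\to0$ and $\nabla p\rightharpoonup0$ in $L^2$.

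We may vary $p$ in the directions $\pm(\xi-p)$, where $\xi$ has compact support and equals one on $K$. Letting $\xi\uparrow1$ with $\|\nabla\xi\|_2\to0$ gives $M^2\int p=\kappa$. Since nonnegative variations are also admissible,
$$
-\int\nabla p\cdot\nabla\phi\le M^2\int p\phi\le\kappa\quad\text{for all }\phi\in X\text{ with }0\le\phi\le1. \tag{5.5}
$$

Now let $y$ be admissible in the definition of $\mathcal C(\bar u)$. The functions $\min\{(y-\frac1n)_+,n\}$ converge to $y$ in $X$. We may therefore assume that $y$ is bounded and that $\bar z$ is bounded on $\{y>0\}$. The function $\varphi:=y(1-p)\ge0$ vanishes on $K$, and $\varphi\rightharpoonup y$ in $X$. Using $\lambda\ge0$ and then Lemma 5.2, we get
$$
o(1)\le\langle f'(u),\varphi\rangle=\langle f'(\psi+z),\varphi\rangle+o(1)=\langle f'(\bar u),y\rangle-2\int y\nabla z\cdot\nabla p+o(1).
$$

Put $\hat z:=\min\{z,\bar z\}$. By Lemma 4.1, $z-\hat z\to0$ in $X$. Moreover, $y\hat z\in X$, $0\le y\hat z\le1$, and $\hat z\nabla y\to\bar z\nabla y$ in $L^2$ by dominated convergence. Hence (5.5) gives
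$$
-\int y\nabla z\cdot\nabla p=-\int\nabla(y\hat z)\cdot\nabla p+\int\hat z\nabla y\cdot\nabla p+o(1)\le\kappa+o(1).
$$
Thus $-\langle f'(\bar u),y\rangle\le2\kappa+o(1)$. Inserting (5.4) and letting $\theta\downarrow0$ proves $\mathcal C(\bar u)\le\Lambda/2$.

(b): By (5.2), $\|v^k\|_2^2\le2E_k/\rho_k\to0$. Lemma 4.1 gives compactness and adhesiveness. The rest follows from (a) and Lemma 2.2.

(c): For small $\theta$, the sets $K_k$ are eventually empty by (5.2). Hence $v^k\to0$ in $X$. If $z^k\rightharpoonup\bar z$ along a subsequence, then $\bar u:=\psi+\bar z$ is a KKT point by (b), so $\langle f'(\bar u),z^k\rangle\to0$. Now (4.2) with $y^k=z^k$ yields $z^k\to\bar z$ in $X$. Finally, $\lambda^k=f'(u^k)-R^k\to f'(\bar u)$. ∎

Note that (c) applies whenever $(v^k)$ is bounded in $L^\infty(\Omega)$, since (5.1) then gives $E_k\to0$. The experiments in [15] use a stopping test in the maximum norm, which would reject the iterates constructed below.

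## 6 Convergence to Adhesive Points

We now prove the converses of Theorems 4.2(a) and 5.3(a). The first step shows that an adhesive point is nearly a KKT point once a term $\frac12\int\mu(u-\psi)^2$ is added to $f$. It uses the duality between a mass constraint on $\mu$ and a supremum term, as in [7].

We call $(z,\lambda,\mu)$ a *regular triple* if $z,\lambda\in X$ are nonnegative and Lipschitz, $\lambda z=0$, and $\mu=\sum_i\mu_i1_{Q_i}$ is a nonempty finite sum with $\mu_i>0$ and disjoint closed squares $Q_i\subset\{z>0\}$.

**Lemma 6.1.** *Let $\bar u=\psi+\bar z$ be adhesive and $\eta>0$. Then there is a regular triple with $\int\mu\le\mathcal C(\bar u)+\eta$ and*
$$
\|z-\bar z\|_X+\|f'(\psi+z)+\mu z-\lambda\|_{X^*}+\|w^{\max}1_{\{z=0\}}\|_2<\eta. \tag{6.1}
$$

*Proof.* Put $M:=\mathcal C(\bar u)+\eta\in(0,\infty]$ and $\mathcal M:=\{\mu\in L^2(\Omega):\mu\ge0,\ \int\mu\le M\}$. We claim that
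$$
\langle f'(\bar u),z-\bar z\rangle+\frac12\sup_{\mu\in\mathcal M}\int\mu(z^2-\bar z^2)\ge0\quad\text{for all }0\le z\in X. \tag{6.2}
$$
The supremum equals $Ms$, where $s:=\|(z^2-\bar z^2)_+\|_\infty$ and $\infty\cdot0:=0$. Adhesiveness gives $\langle f'(\bar u),(z-\bar z)_-\rangle\le0$. Since $2\bar z(z-\bar z)_+\le s$, the definition of the cost gives $\langle f'(\bar u),(z-\bar z)_+\rangle\ge-Ms/2$ for $0<s<\infty$. This is trivially true for $s\in\{0,\infty\}$, and (6.2) follows.

For $h\in L^2(\Omega)$, let $\Phi_n(h):=\max_{\mu\in\mathcal M}\{\int\mu h-\frac1{2n}\|\mu\|_2^2\}$. This function is nonnegative and continuously differentiable, and its gradient is the maximizer. By the direct method,
$$
J_n(\zeta):=\|\zeta-\bar z\|_X^2+\langle f'(\bar u),\zeta-\bar z\rangle+\frac n2\|\zeta_-\|_2^2+\frac12\Phi_n(\zeta_+^2-\bar z^2)
$$
has a minimizer $\zeta_n\in X$. Since $J_n(\zeta_n)\le J_n(\bar z)=0$, the sequence $(\zeta_n)$ is bounded, and each weak limit point $z_*$ is nonnegative. Along the corresponding subsequence,
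$$
\liminf\Phi_n\big((\zeta_n)_+^2-\bar z^2\big)\ge\int\mu(z_*^2-\bar z^2)\quad\text{for all }\mu\in\mathcal M.
$$
Together with (6.2) and $J_n(\zeta_n)\le0$, this shows that $\zeta_n\to\bar z$ in $X$. The optimality condition provides $\mu_n\in\mathcal M$ with
$$
f'(\bar u)+\mu_n(\zeta_n)_+-n(\zeta_n)_-=2\Delta(\zeta_n-\bar z)\to0\quad\text{in }X^*.
$$
For large fixed $n$, the triple $((\zeta_n)_+,n(\zeta_n)_-,\mu_n)$ therefore makes the first two terms in (6.1) small. We make four successive modifications, each of which changes these terms arbitrarily little.

1. Replace $\zeta_n$ by a nearby function in $C_c^\infty(\Omega)$. Now $z$ and $\lambda$ are Lipschitz, and $\lambda z=0$.
2. Let $\omega\ge0$ be smooth and $1$-periodic on $\mathbb R$, with mean one and support in $\mathbb Z+[0,\sigma]$. As $j\to\infty$, the functions $\lambda(x)\omega(jx_1)$ converge to $\lambda$ weakly in $L^2(\Omega)$, hence strongly in $X^*$. Their supports have measure at most $C\sigma$. Choose $\sigma$ small and then $j$ large, and replace $\lambda$ by this function. Then $z=0$ on $S:=\operatorname{supp}\lambda$, and $\|w^{\max}1_S\|_2$ is small.
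3. Add a small positive multiple of $\operatorname{dist}(\cdot,S\cup\partial\Omega)$ to $z$. Now the zero set of $z$ in $\Omega$ is $S$.
4. Set $\mu:=0$ on $S$, which leaves $\mu z$ unchanged. Approximate it in $L^2(\Omega\setminus S)$ by a step function of the required form with integral at most $M$. ∎

The second step replaces the term $\mu z$ by a lattice of spikes.

**Lemma 6.2.** *Let $(z,\lambda,\mu)$ be a regular triple. For large $\rho$, there are infeasible points $u_\rho\in X$ such that, as $\rho\to\infty$,*

*(i) $u_\rho\to\psi+z$ in $W_0^{1,s}(\Omega)$ for all $1\le s<2$,*

*(ii) $L_\rho'(u_\rho,0)\to f'(\psi+z)+\mu z-\lambda$ in $X^*$,*

*(iii) $\limsup L_\rho(u_\rho,w^{\max})/\log^2\rho\le2\int\mu$.*

*Proof.* **Step 1: The lattice.** Divide each $Q_i$ into $\lceil(\mu_i|Q_i|\log\rho/(8\pi))^{1/2}\rceil^2$ congruent squares, and let $x_1,\dots,x_N$ be the centers of all these squares. Then
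$$
\frac{8\pi}{\log\rho}\sum_j\varphi(x_j)\to\int\mu\varphi\quad\text{for all }\varphi\in C(\bar\Omega). \tag{6.3}
$$
For $\ell:=c(\log\rho)^{-1/2}$ with small $c$, the discs $B_j:=B(x_j,\ell)$ are disjoint and lie in $\operatorname{supp}\mu$. There, $\lambda=0$ and $z$ is bounded away from zero. Put $z_j:=z(x_j)$ and $\varepsilon:=\sqrt{2/\rho}$. Below, $r:=|x-x_j|$, and all estimates are uniform in $j$.

**Step 2: The profile.** Let $I_0,K_0$ be the modified Bessel functions. By monotonicity, the equation $z_jI_0(T)=4\log(\ell/(\varepsilon T))$ has a unique solution $T_j>0$. For large $\rho$, it satisfies $1\le T_j\le\log\rho$, since $I_0(T)\ge T^2/4$. With $a_j:=\varepsilon T_j$ and $q_j:=4/I_0(T_j)$, we have
$$
q_j\log(\ell/a_j)=z_j,\qquad q_j=\frac{(2+o(1))z_j}{\log\rho}. \tag{6.4}
$$
Define
$$
W_j(r):=\begin{cases}4K_0(r/\varepsilon)-q_jK_0(T_j)I_0(r/\varepsilon),&r\le a_j,\\-q_j\log(r/a_j),&r\ge a_j.\end{cases}
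$$
This function is decreasing and vanishes at $a_j$. It is $C^1$ at $a_j$ by the Wronskian identity $T(K_0I_0'-K_0'I_0)(T)=1$. Away from $x_j$, it solves $2\Delta W_j=\rho(W_j)_+$.

The function $H_j:=W_j+4\log r$ is continuous at zero, with $H_j(0)=4\log\varepsilon+O(1)$, and $rH_j'(r)=\varepsilon^{-2}\int_0^r(W_j)_+(t)\,t\,dt$. We have $(W_j)_+\le4K_0(r/\varepsilon)$, and $tK_0(t)$ is bounded and integrable. Therefore,
$$
0\le H_j'\le C\min\{1/\varepsilon,1/r\}. \tag{6.5}
$$

To remove the singularity of $W_j$, define $\delta_j>0$ by $16\delta_j^2=\alpha e^{H_j(0)-\psi(x_j)}$, so that $c/\rho\le\delta_j\le C/\rho$. Put
$$
D_j:=2\log\Big(1+\frac{\delta_j^2}{r^2}\Big),\qquad\beta_j:=\frac{16\delta_j^2}{(\delta_j^2+r^2)^2}.
$$
Then $W_j-D_j=H_j-2\log(\delta_j^2+r^2)$, and hence, on all of $\mathbb R^2$,
$$
2\Delta(W_j-D_j)=\rho(W_j)_+-\beta_j,\qquad\alpha e^{-\psi(x_j)+W_j-D_j}=\beta_je^{H_j-H_j(0)}. \tag{6.6}
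$$

Let $0\le\chi\le1$ be smooth, with $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[\frac34,\infty)$. Set $P_j:=z_j+W_j-\chi(r/\ell)D_j$ in $B_j$ and $P_j:=0$ elsewhere. By (6.4), $P_j\in X$. We define
$$
u_\rho:=\psi+z-\frac\lambda\rho-\sum_jP_j.
$$
In $B_j$, we have $g(u_\rho)=W_j-\chi(r/\ell)D_j+z_j-z$. This function is continuous and equals $2\log\rho+O(1)$ at $x_j$, so $u_\rho$ is infeasible.

For $2a_j\le r\le\ell$, we have $g(u_\rho)\le-q_j\log(r/a_j)+Cr\le0$. Indeed, the middle expression is convex in $r$ and negative at both endpoints. Outside the discs $B_j$, we have $\rho g(u_\rho)_+=\lambda$ because $\lambda z=0$. Consequently,
$$
\Big|\rho g(u_\rho)_+-\lambda-\rho\sum_j(W_j)_+\Big|\le\rho\sum_j(D_j+Ca_j)1_{B(x_j,2a_j)}. \tag{6.7}
$$

**Step 3: Proof of (i) and (iii).** By (6.5),
$$
|\nabla P_j|\le\begin{cases}4r/(\delta_j^2+r^2)+C/\varepsilon,&r\le\varepsilon,\\C/r,&\varepsilon\le r\le a_j,\\Cq_j/r,&a_j\le r\le\ell.\end{cases}
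$$
Thus $\|\nabla P_j\|_s^s\le C(a_j^{2-s}+q_j^s\ell^{2-s})$. Since $N=O(\log\rho)$, this gives (i). Furthermore,
$$
\|P_j\|_X^2\le32\pi\log(\varepsilon/\delta_j)+C\log\log\rho=(16\pi+o(1))\log\rho.
$$
We have $\rho\|(W_j)_+\|_2^2\le C$ and $\|D_j\|_p=C_p\delta_j^{2/p}$ for $1<p<\infty$. By (6.7), the penalty term in $L_\rho(u_\rho,w^{\max})$ is therefore $O(N)$. Dropping the negative exponential term, we get $L_\rho(u_\rho,w^{\max})\le(16\pi+o(1))N\log\rho$. Now (iii) follows from (6.3).

**Step 4: Proof of (ii).** Let $\omega_j$ be the uniform probability measure on $\partial B_j$. By (6.6),
$$
2\Delta P_j=\rho(W_j)_+-\beta_j1_{B_j}+4\pi q_j\omega_j+O(\delta_j^2\ell^{-4})1_{B_j}.
$$
Recall that $L^{6/5}(\Omega)\hookrightarrow X^*$. The right-hand side of (6.7) has $L^{6/5}$-norm at most $C\rho\sum_j(\delta_j^{5/3}+a_j^{8/3})\to0$. Hence, in $X^*$,
$$
L_\rho'(u_\rho,0)=f'(\psi+z)-\lambda+4\pi\sum_jq_j\omega_j+\Big[\alpha e^{-u_\rho}-\alpha e^{-\psi-z}-\sum_j\beta_j1_{B_j}\Big]+o(1).
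$$

We show that the bracket tends to zero in $L^{6/5}(\Omega)$. On $B(x_j,\varepsilon)$, (6.5), (6.6) and the Lipschitz continuity of $\psi$ and $z$ give $|\alpha e^{-u_\rho}-\beta_j|\le C\beta_jr/\varepsilon$. Moreover,
$$
\|\beta_jr/\varepsilon\|_{6/5}\le C\delta_j^{2/3}/\varepsilon\le C\rho^{-1/6},\qquad\|\beta_j1_{\{r>\varepsilon\}}\|_{6/5}\le C\varepsilon^{5/3}.
$$
These bounds still tend to zero after multiplication by $N$. The union of the discs $B(x_j,\varepsilon)$ has vanishing measure, and $e^{-\psi-z}$ is bounded. Outside this union, $g(u_\rho)\le C$, so $e^{-u_\rho}-e^{-\psi-z}$ is uniformly bounded there. By (i), it tends to zero in measure. This settles the bracket.

It remains to prove $4\pi\sum_jq_j\omega_j\to\mu z$ in $X^*$, for which we follow [9]. We have
$$
\omega_j=\frac{1_{B_j}}{\pi\ell^2}+\Delta\vartheta_j,\qquad\vartheta_j:=\frac{(\ell^2-r^2)_+}{4\pi\ell^2},
$$
and $\|\sum_jq_j\vartheta_j\|_X^2=C\sum_jq_j^2\to0$. The functions $4\ell^{-2}\sum_jq_j1_{B_j}$ are uniformly bounded. By (6.3) and (6.4), they converge to $\mu z$ weakly in $L^2(\Omega)$, hence strongly in $X^*$. ∎

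**Theorem 6.3.** *Let $\bar u$ be adhesive. For any parameters in (S.0) and any rule for selecting $w^k$, there is a run with $\rho_k\to\infty$ such that*
$$
u^k\to\bar u\ \text{ in }W_0^{1,s}(\Omega)\text{ for all }1\le s<2,\qquad\frac{L_k}{\log^2\rho_k}\to2\,\mathcal C(\bar u).
$$
*In particular, $u^k\to\bar u$ in $L^p(\Omega)$ for all $p<\infty$.*

*Proof.* Apply Lemmas 6.1 and 6.2 with $\eta=1/n$, and denote the resulting family by $u_\rho^n$. For $0\le w\le w^{\max}$, we have
$$
0\le(w+\rho g(u_\rho^n))_+-\rho g(u_\rho^n)_+\le w^{\max}1_{\{g(u_\rho^n)>-w^{\max}/\rho\}}.
$$
As $\rho\to\infty$, $g(u_\rho^n)\to-z$ in measure. The upper limit of the $L^2$-norm of the right-hand side is thus at most $\|w^{\max}1_{\{z=0\}}\|_2<1/n$. Hence there are thresholds $\sigma_n\uparrow\infty$ such that, for all $\rho\ge\sigma_n$ and $0\le w\le w^{\max}$,
$$
\|\nabla(u_\rho^n-\bar u)\|_{2-1/n}+\|L_\rho'(u_\rho^n,w)\|_{X^*}\le\frac Cn,\qquad\frac{L_\rho(u_\rho^n,w)}{\log^2\rho}\le2\,\mathcal C(\bar u)+\frac3n,
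$$
where $C$ depends only on $\Omega$.

Put $u_\rho:=u_\rho^n$ for $\sigma_n\le\rho<\sigma_{n+1}$, and let $u_\rho$ be a fixed infeasible point for $\rho<\sigma_1$. In (S.1), choose $u^k:=u_{\rho_k}$. If $(\rho_k)$ were bounded, then $(u^k)$ would eventually be constant and infeasible, contrary to (3.1). Hence $\rho_k\to\infty$. The estimates above now give Assumption 3.2, the convergence of $(u^k)$, and the upper bound for $L_k$. Theorem 5.3(a) gives the lower bound. ∎

These runs pass the natural stopping test in function space, since
$$
\|f'(u^k)-\lambda^k\|_{X^*}\to0,\qquad\|\min\{-g(u^k),\lambda^k\}\|_2\le\|v^k\|_2+\|w^{\max}\|_2/\rho_k\to0.
$$

The theorem applies to the conical obstacle of [15, Sec. 7.2]. There, $\psi$ is not a KKT point, because $f'(\psi)$ has a negative singular part along the base of the cone. By (2.1), the hypothesis of Theorem 5.3(b) cannot be weakened to $L_k\le c\log^2\rho_k$ for any $c>0$ in that example.

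## 7 Exactly Stationary Iterates

The construction above uses the tolerance in Assumption 3.2. The next theorem shows that wrong limits persist without it.

**Theorem 7.1.** *Let $\Omega:=\{1<|x|<2\}$. There are $\alpha>0$ and a radial $\psi\in C_c^\infty(\Omega)$ such that $f$ is strongly convex on the feasible set, so that $(P)$ has a unique KKT point $u^*$, and the following holds. For $w^k\equiv0$ and every sufficiently large $\rho_0$, there are two runs with $R^k\equiv0$ and $\rho_k\to\infty$ such that:*

*(a) in the first run, $L_k/\log\rho_k\to16\pi$ and $\|u^k\|_X\to\infty$;*

*(b) in the second run, $L_k=O(\log^2\rho_k)$, the sequence $(u^k)$ is relatively compact in $L^2(\Omega)$, and $u^*$ is not among its limit points.*

*Proof.* Fix a radial $\phi\in C_c^\infty(\Omega)$ with $0\le\phi\le1$ and $\phi=1$ near the circle $|x|=\frac32$. Let $\psi:=-d\phi$ and $\alpha:=e^{-d}$, where $d\ge2$ is chosen in Step 3. Then $\alpha e^{-\psi}\le1$ everywhere, and $\alpha e^{-\psi}\le e^{-d/2}$ outside $\mathcal T:=\{\phi>\frac12\}$.

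Since $\Omega\subset(-2,2)^2$, we have $\|y\|_2\le\|y\|_X$ on $X$. This gives strong convexity on the feasible set. From $-2\Delta u^*\ge-1$ and the maximum principle, we get $u^*\ge(|x|^2-4)/8\ge-\frac12$. Thus
$$
u^*-\psi\ge\tfrac12\quad\text{on }\mathcal T. \tag{7.1}
$$
For an integer $1\le N\le\log^2\rho$, let $X_N\subset X$ consist of the functions which are invariant under rotation by $2\pi/N$. Throughout, $\rho$ is large, and $C_1,C_2,C_3$ are absolute constants.

**Step 1: An inequality in $X_N$.** As in [18], symmetry improves exponential integrability. If $y\in X_N$, $E_\rho(y)\le N\mathcal E$, $\mathcal E\le17\pi\log\rho$ and $1\le t\le4$, then
$$
\int_{\{y>1\}}e^{ty}\le\frac{2C_0N}\rho\exp\Big(\frac{t^2\mathcal E}{16\pi}\Big). \tag{7.2}
$$
For $N=1$, this is Lemma 2.3. Otherwise, split a sector of angle $2\pi/N$ into $m:=\lceil\rho^{1/4}\rceil$ equal subsectors. One of them, say $S$, satisfies $E_\rho(y;S)\le\mathcal E/m$.

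Let $\xi$ equal one on the sector of angle $2\pi/N$ which starts at the bisector of $S$. On each side, let $\xi$ decrease to zero linearly in the angle over half a subsector. Then $|\nabla\xi|\le\sqrt\rho$ in $\Omega$. By periodicity and (2.2), $E_\rho(\xi y)\le(1+6/m)\mathcal E$. Since $\mathcal E/m\to0$, Lemma 2.3 applied to $\xi y$ yields (7.2).

**Step 2: Mountain pass points.** Let $F:=L_\rho(\cdot,0)$ and write $u=\psi+z-v$ as before. Then
$$
F(u)=\|\psi+z\|_X^2-2(\psi,v)_X+E_\rho(v)-\alpha\int e^{-u}.
$$
For fixed $\rho$, the functional $F$ satisfies the Palais–Smale condition. Indeed, along a Palais–Smale sequence, testing with $z$ bounds $z$, and testing with $v$ gives $\alpha\int e^{-u}v\le2E_\rho(v)+CE_\rho(v)^{1/2}$. Since $\int e^{-u}\le C+\frac14\int e^{-u}v$, we get $F(u)\ge\frac12E_\rho(v)-CE_\rho(v)^{1/2}-C$. Hence the sequence is bounded. It has a convergent subsequence because $F'$ is a compact perturbation of $-2\Delta$.

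By (7.2) with $t=1$, we have $F\ge7\pi N\log\rho$ on
$$
\Sigma:=\{u\in X_N:E_\rho(v)=8\pi N\log\rho\}.
$$
Take $N$ equidistant points $x_j$ on the circle $|x|=\frac32$, and let
$$
h_j:=\min\big\{4\big(\log(\rho^{-1/2}/|x-x_j|)\big)_+,\,2\log\rho\big\}.
$$
These functions have disjoint supports in $\{\phi=1\}$. They satisfy $E_\rho(h_j)\le16\pi\log\rho+4\pi$, and $h_j=2\log\rho$ on $B(x_j,1/\rho)$. For $s\ge0$, it follows that
$$
F\Big(\psi-s\sum_jh_j\Big)\le\|\psi\|_X^2+N\big[s^2(16\pi\log\rho+4\pi)-\pi\rho^{2s-2}\big].
$$
For $s=1+\sigma/\log\rho$ with $\sigma\ge0$, the bracket is at most $16\pi\log\rho+20\pi(1+\sigma)^2-\pi e^{2\sigma}$. Thus it is at most $16\pi\log\rho+C_1$ for all $s\ge0$, and it tends to $-\infty$ as $s\to\infty$.

For large $s$, every path in $X_N$ from $\psi$ to $\psi-s\sum_jh_j$ meets $\Sigma$. By symmetry, the gradient of $F$ maps $X_N$ into itself. The mountain pass theorem [1] therefore yields $u_\rho=\psi+z_\rho-v_\rho\in X_N$ with $L_\rho'(u_\rho,0)=0$ in $X^*$ and
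$$
7\pi N\log\rho\le F(u_\rho)\le N(16\pi\log\rho+C_1)+\|\psi\|_X^2. \tag{7.3}
$$

For any choice $N=N(\rho)$, Lemma 5.1 gives $E_\rho(v_\rho)=(1+o(1))F(u_\rho)$. In particular, $u_\rho$ is infeasible for large $\rho$. As in the proof of Theorem 6.3, $u^k:=u_{\rho_k}$ defines a run with $\rho_k\to\infty$.

Take $N=1$. Then $E_k\to\infty$, so (5.1) excludes a subsequence which is bounded in $X$. Theorem 5.3(c), applied to subsequences, gives $\liminf L_k/\log\rho_k\ge16\pi$. Together with (7.3), this proves (a).

**Step 3: The constraint is violated in $\mathcal T$.** From now on, let $N:=\lceil A\log\rho\rceil$ with a constant $A\ge1$. By (7.3) and (5.2), we have $E_\rho(v_\rho)\le17\pi N\log\rho\le17\pi N^2$. A second application of (5.2) gives
$$
6\pi N\log\rho\le E_\rho(v_\rho)\le N(16\pi\log\rho+C_2),\qquad C_2:=C_1+86\pi.
$$
Apply (7.2) with $t=1+1/\log\rho$ and with $t=4$. Using $v\le e^{v/\log\rho}\log\rho$ and $v\le e^v$, we obtain
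$$
\int_{\{v_\rho>1\}}v_\rho e^{v_\rho}\le C_3N\log\rho,\qquad\int_{\{v_\rho>1\}}(v_\rho e^{v_\rho})^2\le CN\rho^{15}.
$$
We now fix $d\ge2$ with $C_3e^{-d/2}\le1$. By (5.1),
$$
\int_{\{v_\rho>1\}}\alpha e^{-\psi}v_\rho e^{v_\rho}\ge2N\log\rho.
$$
The complement of $\mathcal T$ contributes at most $N\log\rho$ to this integral, so $\mathcal T$ contributes at least as much. The Cauchy–Schwarz inequality gives
$$
|\mathcal T\cap\{v_\rho>1\}|\ge\frac{(N\log\rho)^2}{CN\rho^{15}}\ge\rho^{-15}. \tag{7.4}
$$

**Step 4: The limit is not $u^*$.** By (7.3), $L_k=O(\log^2\rho_k)$, and hence $v^k\to0$ in $L^2(\Omega)$. By (4.1), $\|z_\rho\|_X\le\|\psi\|_X$. This gives relative compactness in $L^2(\Omega)$.

Suppose that $u_\rho\to u^*$ in $L^2(\Omega)$ along a sequence $\rho\to\infty$. Let $\tilde z_\rho$ be the average of $z_\rho$ over circles around the origin. As functions of the radius, these averages are bounded in $H_0^1(1,2)$. They therefore converge uniformly to the average of $u^*-\psi$. By (7.1), $\tilde z_\rho\ge\frac14$ on $\mathcal T$ for large $\rho$. Since $z_\rho=0$ where $v_\rho>0$, (7.4) shows that $y:=\tilde z_\rho-z_\rho$ satisfies
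$$
|\{y\ge\tfrac14\}|\ge\rho^{-15}.
$$

On the other hand, $y\in X_N$ has mean zero on circles, and $\|y\|_X\le\|z_\rho\|_X\le\|\psi\|_X$. Wirtinger's inequality gives $\|y\|_2\le2\|y\|_X/N$. Let $\xi$ be an angular cutoff with $|\nabla\xi|\le N$ which equals one on a sector of angle $2\pi/N$ and is supported in three such sectors. Then
$$
\|\xi y\|_X^2\le\frac6N\big(\|y\|_X^2+N^2\|y\|_2^2\big)\le\frac{30\|\psi\|_X^2}N.
$$
Moser's inequality and periodicity yield $|\{y\ge\frac14\}|\le CNe^{-c_*N}$ with $c_*:=\pi/(120\|\psi\|_X^2)$. Choosing $A\ge\max\{1,16/c_*\}$, we arrive at $\rho^{-15}\le CN\rho^{-16}$, which is false for large $\rho$. This proves (b). ∎

## 8 Final Remarks

Under the standard inexactness assumption, the $L^2$-limits of the safeguarded augmented Lagrangian method for $(P)$ are exactly the adhesive points. This holds for every $\alpha>0$, however small, whereas for $\alpha=0$ every run converges strongly to the solution [15, Thm. 4.3]. Constraint qualifications play no role in the failure, since $g'$ is an isomorphism. Its source is the behavior of $f$ at infeasible points.

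Wrong limits can be excluded by monitoring a single number. If the penalty parameter diverges, then subproblem values of order $o(\log^2\rho_k)$ guarantee that $L^2$-limit points exist and are KKT points. No boundedness assumption on the iterates is needed.

For exactly stationary iterates, Theorem 7.1 establishes sharpness by an example with $w^k=0$. We do not know which adhesive points can be reached by exactly stationary iterates for a general obstacle.

## References

[1] A. Ambrosetti and P. H. Rabinowitz. Dual variational methods in critical point theory and applications. *J. Funct. Anal.*, 14:349–381, 1973.

[2] F. Bethuel, H. Brezis, and F. Hélein. *Ginzburg–Landau Vortices*. Birkhäuser, 1994.

[3] E. G. Birgin and J. M. Martínez. *Practical Augmented Lagrangian Methods for Constrained Optimization*. SIAM, 2014.

[4] E. Börgens, C. Kanzow, P. Mehlitz, and G. Wachsmuth. New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions. *SIAM J. Optim.*, 30:2956–2982, 2020.

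[5] E. Börgens, C. Kanzow, and D. Steck. Local and global analysis of multiplier methods for constrained optimization in Banach spaces. *SIAM J. Control Optim.*, 57:3694–3722, 2019.

[6] H. Brezis and F. Merle. Uniform estimates and blow-up behavior for solutions of $-\Delta u=V(x)e^u$ in two dimensions. *Comm. Partial Differential Equations*, 16:1223–1253, 1991.

[7] G. Buttazzo, A. Gerolin, B. Ruffini, and B. Velichkov. Optimal potentials for Schrödinger operators. *J. Éc. polytech. Math.*, 1:71–100, 2014.

[8] M. Chipot and G. Dal Maso. Relaxed shape optimization: the case of nonnegative data for the Dirichlet problem. *Adv. Math. Sci. Appl.*, 1:47–81, 1992.

[9] D. Cioranescu and F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, pages 45–93. Birkhäuser, 1997.

[10] G. Dal Maso and U. Mosco. Wiener's criterion and Γ-convergence. *Appl. Math. Optim.*, 15:15–63, 1987.

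[11] M. del Pino and C. Muñoz. The two-dimensional Lazer–McKenna conjecture for an exponential nonlinearity. *J. Differential Equations*, 231:108–134, 2006.

[12] M. del Pino and J. Wei. Collapsing steady states of the Keller–Segel system. *Nonlinearity*, 19:661–684, 2006.

[13] M. Girardi, L. Mastroeni, and M. Matzeu. Existence and regularity results for non-negative solutions of some semilinear elliptic variational inequalities via mountain pass techniques. *Z. Anal. Anwend.*, 20:845–857, 2001.

[14] C. Kanzow and D. Steck. Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods. *SIAM J. Optim.*, 29:3174–3200, 2019.

[15] C. Kanzow, D. Steck, and D. Wachsmuth. An augmented Lagrangian method for optimization problems in Banach spaces. *SIAM J. Control Optim.*, 56:272–291, 2018. arXiv:1807.04467.

[16] A. Malchiodi, F. Malizia, and L. Martinazzi. Quantization for Palais–Smale sequences of the Liouville functional on closed surfaces. arXiv:2609.21851, 2026.

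[17] J. Moser. A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J.*, 20:1077–1092, 1971.

[18] J. Moser. On a nonlinear problem in differential geometry. In *Dynamical Systems*, pages 273–280. Academic Press, 1973.

[19] B. Ruf. A sharp Trudinger–Moser type inequality for unbounded domains in $\mathbb R^2$. *J. Funct. Anal.*, 219:340–367, 2005.
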